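# Lower Bounds on the Order of the Equivalent Converter in Parallel Interconnections With Bounded Duty Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers DC/DC converters connected in parallel to one load. Kreiss et al. showed that any number of ideal buck converters act on the bus voltage as one converter with two states, and asked about other topologies and about bounded duty cycles. We bound from below the number of continuous aggregate variables needed to determine the set of achievable voltage trajectories. We assume analytic averaged models with a common, well-defined relative degree, duty cycles in $[0,1]$, and a load that can step between two resistances. For $m$ copies of an $n$-state converter with controllable linearization there is a gap: either the converter has an explicit "buck-like" normal form and $n+1$ variables suffice, or at least $m+1$ are needed. For observable Hamiltonian circuits with linear components and ideal switches, the first case occurs exactly when the duty cycle modulates only the sources. Not a single state can be eliminated for boost, buck-boost, Ćuk or input-filtered buck converters. Finally, we treat identical buck converters whose inverse inductance has positive second derivative, at constant voltage over a short horizon. The best $N$-variable description of their deliverable mean current has an error of exact order $N^{-2}$ when $m>N^4$.

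## I. Introduction

When several converters feed one bus, the load current can be shared among them in many ways. This freedom is useful, for instance to reduce losses. Its price is that voltage regulation becomes a problem whose dimension grows with the number of converters.

For ideal buck converters this price can be avoided. Building on [2], Kreiss, Trégouët, Eberard, Delpoux, Gauthier and Lin-Shi [1] split the circuit into one equivalent buck converter and $m-1$ integrators. The states of these integrators are Casimir functions of the port-controlled Hamiltonian (PCH) model. The PCH framework also covers nonlinear circuits, and the first two research directions listed in [1] are to treat other converters, such as the boost, and to account for the constraint $d\in[0,1]^m$. For buck converters this constraint is handled in [3], [4]. In particular, [3] keeps voltage regulation independent of current distribution.

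This paper determines how far that property extends to other converters. We grant any continuous choice of aggregate variables, even a local one, and ask only that they determine which voltage trajectories are achievable.

There are four contributions. The first three concern analytic averaged models with a common relative degree (Assumption 1), bounded duty cycles and a stepping resistive load.

1. In a heterogeneous bank, every converter that fails a differential condition, called being *buck-like*, needs aggregate variables of its own (Theorem 1). For several standard topologies the bound equals the full state dimension.
2. For identical converters with controllable linearization, the least number of variables is either at most $n+1$ for all $m$, or at least $m+1$ for all $m$ (Theorem 2).
3. For identical observable PCH circuits with linear components and ideal switches, this number is bounded in $m$ exactly when switching modulates only the sources (Theorem 3). The reason is that a skew-symmetric matrix cannot have rank one.
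4. For identical buck converters with a class of saturating inductors, at constant voltage over a short horizon, the best approximation with $N$ variables has an error of exact order $N^{-2}$ when $m>N^4$ (Theorem 4).

Section II gives the model and the problem. Section III finds quantities that can be read from the achievable voltage trajectories, and Section IV derives the bounds. Section V treats approximate aggregation. Section VI applies the results to usual circuits.

*Notation:* $\nabla$ is the gradient, $\mathcal L_f$ the Lie derivative along $f$, $\mathbf 1_m$ the vector of ones, and $s_+=\max(s,0)$. A *word* is a finite, possibly empty, composition of differential operators.

## II. Problem statement

Converter $k\in\{1,\dots,m\}$ has state $x_k$, duty cycle $d_k\in[0,1]$ and output current $y_k$. Its averaged model is

$$\dot x_k=f_k(x_k,v)+d_k\,g_k(x_k,v),\qquad y_k=h_k(x_k,v)+d_k\,l_k(x_k,v). \tag{1}$$

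The data are real analytic on $X_k\times V$, where $X_k\subset\mathbb R^{n_k}$ is open and connected and $V\subset(0,\infty)$ is an open interval. As in [1], the bus voltage satisfies

$$C\dot v=\sum_{k=1}^m y_k-\frac vR. \tag{2}$$

Duty cycles are measurable functions of time. The load $R(\cdot)$ is piecewise constant with values in $\{R_1,R_2\}$, where $R_1\ne R_2$ are positive. The full state is $\xi=(x_1,\dots,x_m,v)\in\Xi=X_1\times\dots\times X_m\times V$.

We drop the index $k$ when discussing one converter. The operators $\mathcal L_f$ and $\mathcal L_g$ differentiate in $x$ with $v$ fixed.

**Assumption 1.** There is an integer $r\ge0$, common to all converters, for which each converter satisfies the following.

- If $r=0$, then $b:=l$ is positive on $X\times V$.
- If $r\geq1$, then $l=0$ and $b:=\mathcal L_g\mathcal L_f^{r-1}h$ is positive on $X\times V$. Moreover $\mathcal L_gwh=0$ for every word $w\neq\mathcal L_f^{r-1}$ of length at most $r-1$ in $\mathcal L_f,\partial_v$.

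Thus $y$ has relative degree $r$. The last condition is void for $r=1$, and a negative $b$ is handled by replacing $d$ with $1-d$.

On each interval of constant load we have, almost everywhere,

$$Cv^{(r+1)}=a(\xi,R)+\sum_k d_k\,b_k(x_k,v), \tag{3}$$

with $a$ analytic in $\xi$. For $r=0$ this is (2). For $r\ge1$, let $w$ be a word of length at most $r-1$ in $\mathcal L_f,\partial_v$. The time derivative of $wh$ is $\mathcal L_fwh+\dot v\,\partial_vwh+d\,\mathcal L_gwh$, and the last term vanishes unless $w=\mathcal L_f^{r-1}$. By induction on $j\le r-1$, the difference $Cv^{(j+1)}-\sum_k\mathcal L_{f_k}^jh_k$ is then a polynomial in $v$ and in the sums $\sum_kwh_k$, with $w\ne\mathcal L_f^j$ of length at most $j$. One more differentiation gives (3).

Let $\mathcal B_T(\xi)$ be the set of pairs $(R(\cdot),v(\cdot))$ on $[0,T]$ that admissible duty cycles can produce from $\xi$. Write $\xi\sim\xi'$ if $\mathcal B_T(\xi)=\mathcal B_T(\xi')$ for all sufficiently small $T>0$. A *reduction of order $N$* on a nonempty open set $U\subset\Xi$ is a continuous map $\pi:U\to\mathbb R^N$ such that

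$$\pi(\xi)=\pi(\xi')\ \Longrightarrow\ \xi\sim\xi'.$$

*Problem 1.* Find the least order $N^\star$ of a reduction on some nonempty open set.

For the circuit of [1], the total flux obeys $\dot\varphi_T=-v+L_{\mathrm{eq}}\sum_kE_kd_k/L_k$, and the last term ranges over a fixed interval. Hence $(\varphi_T,v)$ is a reduction of order 2 for every $m$. More generally, suppose that a separation keeps all achievable voltage trajectories, and that its voltage subsystem, input constraint included, does not involve the other coordinates. Then the state of this subsystem is a reduction.

Equivalent single-unit models are known for suitably matched closed-loop converters [5], [6]. They describe the bank under given controllers, whereas Problem 1 concerns all admissible controls. Observability theory [7] compares states under the same input, whereas here the inputs may differ arbitrarily. Our relation is a form of external equivalence, which is implied by bisimilarity [8].

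The closest work we know is that of Evans, Tindemans and Angeli [9]. For a fleet of discharging integrators, they show that the set of feasible demands is equivalent to a piecewise linear convex curve. We also read the individual units from the kinks of such a curve. The form of Theorem 2 follows the Darmois–Koopman–Pitman theorem on sufficient statistics of bounded dimension [10]. We know of no earlier classification of this kind for converters.

*Remark (Role of the constraint).* With unbounded duty cycles, feedback can cancel many nonlinearities. A separation may also be obtained by giving up some achievable trajectories. The bounds below exclude neither possibility.

## III. Invariants of the voltage trajectories

An *invariant* is an analytic function on $\Xi$ that takes equal values at equivalent states. Invariants form an algebra $\mathcal I$ containing $v$ and $1/v$. This section constructs more of them.

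For $s\in\{0,1\}$ and $R\in\{R_1,R_2\}$, define the vector fields

$$D_s=\sum_k(f_k+sg_k)\cdot\partial_{x_k},\qquad G_k=g_k\cdot\partial_{x_k}+\frac{l_k}{C}\,\partial_v,$$

$$F_{s,R}=D_s+\frac1C\Big(\sum_k(h_k+sl_k)-\frac vR\Big)\partial_v .$$

The bank reads $\dot\xi=F_{0,R}+\sum_kd_kG_k$. The four fields $F_{s,R}$, which correspond to $d=s\mathbf 1_m$, are called *extreme*.

### A. Forcing extreme duty cycles

A *test* consists of a horizon $T$, a load $R(\cdot)$, a piecewise constant weight $p:[0,T]\to[-1,1]$ and a number $\varepsilon$. Its payoff is

$$\Lambda(d)=\int_0^Tp\,Cv^{(r+1)}\,\mathrm dt+\varepsilon\,v(T),$$

where the derivative is taken on each interval of constant load. The payoff depends on $d$ only through $v(\cdot)$. For small $T$, equivalent states therefore have the same supremal payoff.

**Lemma 1.** For each initial state there are $\eta,\alpha>0$ with the following property. Consider a test with $T\le\eta$ and $|\varepsilon|\le\eta$. Let $\tilde d$ be obtained from $d$ by setting it to $\mathbf 1_m$ where $p=1$ and to $0$ where $p=-1$. Then

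$$\Lambda(\tilde d)-\Lambda(d)\ge\alpha\,\delta,\qquad \delta:=\int_0^T\sum_k|\tilde d_k-d_k|\,\mathrm dt .$$

*Proof.* For small $T$, all trajectories stay in a fixed closed ball of $\Xi$. Choose $\alpha>0$ with $b_k\ge2\alpha$ on this ball. By Gronwall's inequality, the trajectories driven by $d$ and $\tilde d$ differ by at most $K\delta$, with $K$ independent of the test and of the controls.

Insert (3) in the payoff. Changing $d$ to $\tilde d$ while keeping the old trajectory gains at least $2\alpha\delta$. Changing the trajectory then costs at most $(K'T+K|\varepsilon|)\delta$, for another such constant $K'$. It suffices that $(K'+K)\eta\le\alpha$. ∎

**Lemma 2.** If $\psi\in\mathcal I$ and $F$ is extreme, then $\mathcal L_F\psi\in\mathcal I$.

*Proof.* Let $F=F_{s,R}$ have flow $\Phi_t$. Let $\xi\sim\xi'$ and let $0<t<T$ be small. Consider the test on $[0,t]$ with constant load $R$, $p=2s-1$ and $\varepsilon=0$. Its maximal payoff is the same from $\xi$ and $\xi'$. By Lemma 1 it is attained only by $d=s\mathbf 1_m$ almost everywhere.

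Select the elements of $\mathcal B_T(\xi)=\mathcal B_T(\xi')$ that have load $R$ and maximal payoff on $[0,t]$. Their shifted restrictions to $[t,T]$ form $\mathcal B_{T-t}(\Phi_t\xi)$, and also $\mathcal B_{T-t}(\Phi_t\xi')$. Hence $\Phi_t\xi\sim\Phi_t\xi'$, so that $\psi(\Phi_t\xi)=\psi(\Phi_t\xi')$. Differentiate at $t=0^+$. ∎

### B. Reading the individual converters

Let $\mathcal W$ be the real span of the functions $\mathcal L_{F_1}\cdots\mathcal L_{F_j}v$, with $j\ge0$ and all $F_i$ extreme. By Lemma 2, $\mathcal W\subset\mathcal I$.

These invariants involve only a common duty cycle. For identical boost converters they reveal only the voltage and the total current. More is obtained by leaving the duty cycles free during a short interval.

**Lemma 3.** Let $\psi\in\mathcal W$ and $\rho_k=\mathcal L_{G_k}\psi/b_k$. Then $\sum_kb_k\rho_k^{\,q}\in\mathcal I$ for every integer $q\ge0$.

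*Proof.* Fix $\xi\sim\xi'$. Choose a sequence $F_1,\dots,F_J$ of extreme fields that contains, as a subsequence, every word occurring in $\psi$. Let $s_i$ be the duty cycle of $F_i$.

For $\theta=(t_1,\dots,t_J,\varepsilon)$, consider the test whose $i$-th interval has length $t_i$, the load of $F_i$, and weight $2s_i-1$. Let $W_\theta(\zeta)$ be the payoff obtained from the state $\zeta$ by following $F_1,\dots,F_J$. It extends analytically to $(\theta,\zeta)$ near $(0,\xi)$ and $(0,\xi')$, and $W_0=0$. For $i_1<\dots<i_j$,

$$\partial_\varepsilon\partial_{t_{i_1}}\cdots\partial_{t_{i_j}}W_\theta\big|_{\theta=0}=\mathcal L_{F_{i_1}}\cdots\mathcal L_{F_{i_j}}v .$$

Hence $\mathcal DW_\theta|_{\theta=0}=\psi$ for some constant-coefficient differential operator $\mathcal D$ in $\theta$. Put

$$\sigma_k(\theta)=\frac{\mathcal L_{G_k}W_\theta}{b_k}(\xi),\qquad \sigma_k'(\theta)=\frac{\mathcal L_{G_k}W_\theta}{b_k}(\xi').$$

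On a small ball around $\theta=0$, these $2m$ functions are analytic with values in $(-1,1)$.

Take $\theta$ small with all $t_i>0$. Precede the test by an interval of small length $\tau$, with load $R_1$ and weight $-c$, where $|c|<1$. By Lemma 1, the supremal payoff is unchanged if we impose $F_1,\dots,F_J$ after time $\tau$.

Let $\bar d\in[0,1]^m$ be the mean of $d$ on $[0,\tau]$. The state at time $\tau$ is

$$\xi+\tau\Big(F_{0,R_1}+\sum_k\bar d_kG_k\Big)(\xi)+O(\tau^2),$$

uniformly in $d$. Maximizing over $\bar d$ gives the supremal payoff

$$W_\theta(\xi)+\tau\Big[\mathcal L_{F_{0,R_1}}W_\theta(\xi)-c\,a(\xi,R_1)+\sum_kb_k(\xi)\big(\sigma_k(\theta)-c\big)_+\Big]+O(\tau^2).$$

The bracket must therefore be the same for $\xi$ and $\xi'$, for every $c\in(-1,1)$. Its second derivative in $c$ gives an equality of sums of Dirac masses:

$$\sum_kb_k(\xi)\,\delta_{\sigma_k(\theta)}=\sum_kb_k(\xi')\,\delta_{\sigma'_k(\theta)}. \tag{4}$$

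By analyticity, we can choose $\theta$ so that any two non-identical functions among the $\sigma_k,\sigma_k'$ take different values there. Then (4) says that each *function* has the same total weight in the two lists. Since $\mathcal D\sigma_k(0)=\rho_k(\xi)$ and $\mathcal D\sigma'_k(0)=\rho_k(\xi')$, it follows that

$$\sum_kb_k(\xi)\,\delta_{\rho_k(\xi)}=\sum_kb_k(\xi')\,\delta_{\rho_k(\xi')}.$$

Take the $q$-th moment. ∎

### C. Reformulation of Problem 1 as a rank problem

Let $\mathcal M$ be the field of quotients of analytic functions on the connected set $\Xi$. Let $\Omega$ be the span over $\mathcal M$ of the gradients of all invariants. We use two algebras:

- $\mathcal A$, generated by $\mathcal W$ and $1/v$;
- $\bar{\mathcal I}$, made of the analytic functions whose gradient lies in $\Omega$.

They satisfy $\mathcal A\subset\mathcal I\subset\bar{\mathcal I}$.

**Lemma 4.** (i) $N^\star\ge\dim\Omega$. (ii) Both algebras are closed under $\partial_v$, $\mathcal L_{D_0}$ and $\mathcal L_{D_1}$. (iii) For every word $w$ in $\mathcal L_f,\mathcal L_g,\partial_v$, the sums $\sum_kwh_k$ and $\sum_kwl_k$ belong to $\mathcal A$.

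*Proof.* (i) Let $\pi$ be a reduction of order $N$ on $U$, and let $q=\dim\Omega$. Some $q$ invariants have a $q\times q$ Jacobian minor that is not identically zero. By analyticity it is nonzero at some point of $U$. These invariants separate the points of a small $q$-dimensional coordinate disc in $U$, so $\pi$ is injective on that disc. Invariance of domain gives $N\geq q$.

(ii) Both algebras are closed under $\mathcal L_F$ for extreme $F$. For $\mathcal A$ this is the Leibniz rule. For $\bar{\mathcal I}$ it follows from Lemma 2, because $\nabla\psi=\sum_i\alpha_i\nabla\psi_i$ implies

$$\nabla\mathcal L_F\psi=\sum_i\big[(\mathcal L_F\alpha_i)\nabla\psi_i+\alpha_i\nabla\mathcal L_F\psi_i\big].$$

The field $F_{0,R_1}-F_{0,R_2}$ is a nonzero constant multiple of $v\,\partial_v$, and both algebras contain $1/v$. This gives closure under $\partial_v$. Finally, $D_s=F_{s,R}-(\mathcal L_{F_{s,R}}v)\,\partial_v$.

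(iii) We have $\sum_k(h_k+sl_k)=C\mathcal L_{F_{s,R}}v+v/R\in\mathcal A$. On functions of $(x_k,v)$, the fields $D_0$ and $D_1-D_0$ act as $f_k$ and $g_k$. Apply (ii). ∎

## IV. Order of the equivalent converter

For one converter, consider the following two real vector spaces. Each is the smallest one that contains the given functions and is closed under $\mathcal L_f$, $\mathcal L_g$ and $\partial_v$:

- $\mathcal O$ contains $h$ and $l$;
- $\mathcal S$ contains $b$ and $\mathcal L_g\mathcal O$.

Note that $b\in\mathcal O$. Let $\kappa$ be the maximum over $(x,v)$ of $\dim\{\nabla_x\phi(x,v):\phi\in\mathcal S\}$. It counts the state variables that can be seen from the switch.

**Definition.** The converter is *buck-like* if $\mathcal L_g\phi/b$ is independent of $x$ for every $\phi\in\mathcal O$.

If the converter is not buck-like, then $b$ or some $\mathcal L_g\phi$ depends on $x$, so that $\kappa\ge1$.

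### A. Heterogeneous converters

**Proposition 1.** Under Assumption 1, if converter $k$ is not buck-like, then $\mathcal S_k\subset\bar{\mathcal I}$.

*Proof.* Below, $\sum_i\phi_i$ denotes any of the sums in Lemma 4(iii). Their terms $\phi_k$ span $\mathcal O_k$.

Fix $j\ne k$, and suppose that $\rho_j\equiv\rho_k$ for every $\psi\in\mathcal W$. Then the field $G_k/b_k-G_j/b_j$ annihilates $\mathcal W$, hence $\mathcal A$. It has no $\partial_v$ component, since $l_k/b_k$ and $l_j/b_j$ are both $1$ or both $0$. Applying it to $\sum_i\phi_i$ gives

$$\mathcal L_{g_k}\phi_k/b_k=\mathcal L_{g_j}\phi_j/b_j .$$

The right side is independent of $x_k$. This makes converter $k$ buck-like, a contradiction.

Thus each condition $\rho_j\equiv\rho_k$ defines a proper subspace of $\mathcal W$. A real vector space is not a finite union of proper subspaces. Hence $\mathcal W$ is spanned by the functions $\psi$ for which $\rho_j\not\equiv\rho_k$ for all $j\ne k$.

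Take such a $\psi$. Combine the gradients of the invariants of Lemma 3 with coefficients in $\mathcal M$. For every polynomial $\Pi\in\mathcal M[u]$ we obtain

$$\sum_j\big[\Pi(\rho_j)\nabla b_j+b_j\,\Pi'(\rho_j)\nabla\rho_j\big]\in\Omega .$$

The choice $\Pi=(u-\rho_k)\prod_{j\neq k}(u-\rho_j)^2$ gives $\nabla\rho_k\in\Omega$. The choice $\Pi=\prod_{j\ne k}(u-\rho_j)^2$ then gives $\nabla b_k\in\Omega$. Therefore $b_k$ and $\mathcal L_{G_k}\psi=b_k\rho_k$ belong to $\bar{\mathcal I}$.

By linearity and the Leibniz rule, $\mathcal L_{G_k}\mathcal A\subset\bar{\mathcal I}$. Since $l_k$ equals $b_k$ or $0$,

$$\mathcal L_{g_k}\phi_k=\mathcal L_{G_k}\sum_i\phi_i-\frac{l_k}{C}\,\partial_v\sum_i\phi_i\ \in\ \bar{\mathcal I}.$$

So $\bar{\mathcal I}$ contains the generators of $\mathcal S_k$, and Lemma 4(ii) concludes. ∎

**Theorem 1.** Under Assumption 1,

$$N^\star\ \ge\ 1+\sum_{k\ \text{not buck-like}}\kappa_k .$$

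In particular, if no converter is buck-like and $\kappa_k=n_k$ for all $k$, then $N^\star=\dim\Xi$.

*Proof.* For each converter that is not buck-like, choose $\kappa_k$ functions in $\mathcal S_k$ whose $x_k$-gradients are independent at some point. By Proposition 1, their gradients lie in $\Omega$. Modulo $\nabla v\in\Omega$, the gradients coming from different converters occupy disjoint blocks of coordinates. All these gradients and $\nabla v$ are therefore independent over $\mathcal M$, and Lemma 4(i) applies. For the last claim, the identity map is a reduction. ∎

### B. Identical converters

Now let all $m$ converters be copies of one converter with $n$ states.

**Assumption 2.** There is a point $(\bar x,\bar v,\bar d)\in X\times V\times[0,1]$ at which $f+\bar dg=0$ and the pair $\big(\partial_x(f+\bar dg),\,g\big)$ is controllable.

**Proposition 2.** Under Assumptions 1 and 2, a buck-like converter admits an analytic map $z:X\to\mathbb R^q$, with $q\le n$, such that

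$$\dot z=A(v)\hat z+d\,b\,B(v),\qquad y=\Gamma(v)\hat z+d\,b\,\Delta,\qquad b=\beta(v)\hat z. \tag{5}$$

Here $\hat z=(1,z^\intercal)^\intercal$, $\Delta\in\{0,1\}$, and $A,B,\Gamma,\beta$ are analytic.

The passage from a finite-dimensional observation space to a bilinear model is classical [11]. In (5), the duty cycle moreover multiplies a matrix of rank one.

*Proof.* Let $\mathcal Z$ be the span of $1$ and the functions $\phi(\cdot,\bar v)$, $\phi\in\mathcal O$. With $v=\bar v$ fixed, define the fields $e=f+\bar dg$, $u_0=g/b$ and $u_{j+1}=[e,u_j]$.

We have $\mathcal L_e\mathcal Z\subset\mathcal Z$, and $\mathcal L_{u_0}$ maps $\mathcal Z$ to constants. By induction, so does $\mathcal L_{u_{j+1}}=\mathcal L_e\mathcal L_{u_j}-\mathcal L_{u_j}\mathcal L_e$. At $\bar x$ we have $u_j=(-\partial_xe)^jg/b$, so $u_0,\dots,u_{n-1}$ span $\mathbb R^n$ near $\bar x$. By analyticity, the kernel of the linear map

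$$\mathcal Z\to\mathbb R^n,\qquad \chi\mapsto(\mathcal L_{u_j}\chi)_{j<n},$$

consists of the constants. Hence $\mathcal Z$ has a basis $1,z_1,\dots,z_q$, with $q\le n$ and $z_i=\phi_i(\cdot,\bar v)$ for some $\phi_i\in\mathcal O$.

Choose points $x^0,\dots,x^q$ and functions $\chi_0,\dots,\chi_q\in\mathcal Z$ such that $\chi=\sum_i\chi(x^i)\chi_i$ for all $\chi\in\mathcal Z$. For $\phi\in\mathcal O$, consider

$$\phi(x,v)-\sum_i\phi(x^i,v)\chi_i(x). \tag{6}$$

All its $v$-derivatives vanish at $\bar v$, because $\mathcal O$ is closed under $\partial_v$. So (6) is identically zero. Thus every element of $\mathcal O$, including $h$ and $b$, is affine in $z$ with coefficients analytic in $v$.

In particular $(1,\phi_1,\dots,\phi_q)^\intercal=M(v)\hat z$, where $M(\bar v)$ is the identity. For $v$ near $\bar v$, inverting $M(v)$ shows that $\mathcal L_fz_i(\cdot,v)\in\mathcal Z$ and that $\mathcal L_gz_i/b$ is independent of $x$. Both facts extend to all $v\in V$ by analyticity, using (6) with $\mathcal L_fz_i$ in place of $\phi$ for the first. Finally, $l=\Delta b$ by Assumption 1. ∎

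**Proposition 3.** If (5) holds with $b>0$, then $\pi=(\sum_kz(x_k),\,v)$ is a reduction on all of $\Xi$.

*Proof.* Along a trajectory from $\xi$, put $Z=\sum_kz(x_k)$, $\hat Z=(m,Z^\intercal)^\intercal$ and

$$\mu(t)=\frac{\sum_kd_kb_k}{\sum_kb_k}\in[0,1].$$

Summing (5) gives

$$\dot Z=(A+\mu B\beta)\hat Z,\qquad C\dot v=(\Gamma+\mu\Delta\beta)\hat Z-v/R. \tag{7}$$

Let $\pi(\xi')=\pi(\xi)$. Starting from $\xi'$, apply the signal $\mu(\cdot)$ to every converter. The resulting $(Z,v)$ solves (7) with the same initial value, so the voltages agree on small horizons. Exchanging $\xi$ and $\xi'$ gives $\xi\sim\xi'$. ∎

System (7) is the equivalent converter, and $\mu$ is its virtual duty cycle. The map $\pi$ does not involve the load.

**Theorem 2.** For identical converters satisfying Assumptions 1 and 2, exactly one of the following holds.

- The converter is buck-like, it has the form (5), and $N^\star\le n+1$ for every $m$.
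- The converter is not buck-like, and $N^\star\ge\kappa m+1\ge m+1$ for every $m$.

*Proof.* The first case follows from Propositions 2 and 3, and the second from Theorem 1. ∎

### C. Hamiltonian converters

Consider the averaged PCH model of a circuit with linear components and ideal switches (see [12]):

$$\begin{aligned}\dot x&=(\mathcal J_0+d\mathcal J_1-\mathcal R)\mathcal Qx+S_0+dS_1-(P_0+dP_1)v,\\ y&=(P_0+dP_1)^\intercal\mathcal Qx .\end{aligned} \tag{8}$$

The energy is $\frac12x^\intercal\mathcal Qx$ with $\mathcal Q\succ0$. The matrices $\mathcal J_0,\mathcal J_1$ are skew-symmetric, and $\mathcal R\succeq0$. The vectors $S_0,S_1$ represent the sources, and $P_0,P_1$ the connection to the bus.

**Theorem 3.** Suppose that (8) satisfies Assumption 1 and is observable from $y$ for some constant duty cycle. For a bank of $m$ copies, $N^\star\le n+1$ if $\mathcal J_1=0$ and $P_1=0$. Otherwise $N^\star\ge m+1$.

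*Proof.* If $\mathcal J_1=0$ and $P_1=0$, the model is affine in $(x,v,d)$. Then $(\sum_kx_k,v)$ obeys a closed system with input $\sum_kd_k\in[0,m]$, so it is a reduction.

By Theorem 1, it remains to show that a buck-like converter has $\mathcal J_1=0$ and $P_1=0$. The elements of $\mathcal O$ are affine in $(x,v)$. By observability, their constant $x$-gradients span $\mathbb R^n$. Being buck-like therefore gives

$$g=\mathcal J_1\mathcal Qx+S_1-P_1v=b(x,v)\,B(v)$$

for some vector $B(v)$. Differentiating in $x$ yields $\mathcal J_1\mathcal Q=B(v)(\nabla_xb)^\intercal$. So $\mathcal J_1$ has rank at most one. A skew-symmetric matrix has even rank, hence $\mathcal J_1=0$.

If $P_1\neq0$, then $r=0$ and $\nabla_xb=\mathcal QP_1\ne0$. This forces $B=0$. Then $S_1=P_1v$ on the whole interval $V$, which is impossible. ∎

## V. Robustness of the obstruction

One may hope that a few more variables make the aggregation nearly exact. This section quantifies that hope for the circuit of [1] with identical saturating inductors, held at a voltage $v_r\in(0,E)$:

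$$\frac{\mathrm di_k}{\mathrm dt}=\gamma(i_k)\,(Ed_k-v_r). \tag{9}$$

Here $1/\gamma$ is the incremental inductance.

**Assumption 3.** The function $\gamma$ is smooth on an open interval $X$, with $\gamma>0$ and $\gamma''>0$.

An example is the inductance $L_0/(1+i^2/i_s^2)$.

Fix a nondegenerate compact interval $I\subset X$. Fix $T>0$ such that all solutions starting in $I$ stay in a compact subset of $X$ on $[0,T]$. For $i\in I^m$, let $\mathcal Y(i)$ be the set of achievable mean currents $Y(t)=\frac1m\sum_ki_k(t)$ on $[0,T]$. These are the load currents, per converter, that can be supplied with no voltage error.

Let $\operatorname{dist}$ be the Hausdorff distance in the supremum norm, and define

$$e(m,N)=\inf_{\substack{\pi:I^m\to\mathbb R^N\\ \text{continuous}}}\ \ \sup_{\pi(i)=\pi(i')}\operatorname{dist}\big(\mathcal Y(i),\mathcal Y(i')\big).$$

For linear inductors, $e(m,1)=0$.

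**Theorem 4.** Under Assumption 3, there are constants $K_1,K_2>0$, independent of $m$ and $N$, such that for $1\le N<m$,

$$K_1N^{-2}\ \le\ e(m,N)\ \le\ K_2\big(N^{-2}+m^{-1/2}\big).$$

In particular, $e(m,N)$ is of exact order $N^{-2}$ when $m>N^4$.

The use of the Borsuk–Ulam theorem below follows [13]. The sampling step is Maurey's argument [14].

*Proof of the lower bound.* Let $\Phi_+$ and $\Phi_-$ be the time-$T/2$ maps of (9) for $d=1$ and $d=0$. The currents reachable from $x$ at time $T/2$ form the interval $[\Phi_-(x),\Phi_+(x)]$, of length $\omega(x)>0$. From $\Phi_+'=\gamma(\Phi_+)/\gamma$ we get

$$\Phi_+''=\Phi_+'\,\frac{\gamma'(\Phi_+)-\gamma'}{\gamma}>0 .$$

Hence $\Phi_+(u)-cu$ attains its maximum over this interval at an endpoint. The slope of the chord of $\Phi_+$ over the interval is

$$s(x)=\int_0^1\Phi_+'\big((1-t)\Phi_-(x)+t\,\Phi_+(x)\big)\,\mathrm dt .$$

It is positive, continuous and strictly increasing in $x$. Maximizing for each converter separately,

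$$\Sigma(i,c):=\sup_{Y\in\mathcal Y(i)}\big[Y(T)-cY(T/2)\big]=\frac1m\sum_k\Big[\Phi_+(\Phi_-(i_k))-c\,\Phi_-(i_k)+\omega(i_k)\big(s(i_k)-c\big)_+\Big].$$

Write $s(I)=[s_0,s_1]$. Put $\delta=(s_1-s_0)/(2N+2)$ and $c_j=s_0+(2j-1)\delta$ for $1\le j\le N+1$. Then

$$\Sigma(i,c_j-\delta)-2\Sigma(i,c_j)+\Sigma(i,c_j+\delta)=\frac1m\sum_k\omega(i_k)\big(\delta-|s(i_k)-c_j|\big)_+. \tag{10}$$

When $i$ is replaced by $i'$, the left side changes by at most $4(1+s_1)\operatorname{dist}(\mathcal Y(i),\mathcal Y(i'))$.

Split the converters into $N+1$ groups, each of size at least $m/(2N+2)$. For $\theta$ on the boundary of $[-1,1]^{N+1}$, let $i(\theta)$ give every member of group $j$ the current at which $s=c_j+(\theta_j-1)\delta/2$. Only group $j$ then contributes to (10).

For any continuous $\pi$, the Borsuk–Ulam theorem provides $\theta$ with $\pi(i(\theta))=\pi(i(-\theta))$. After exchanging $\theta$ and $-\theta$ if needed, some $\theta_j$ equals $1$. For this $j$, (10) is at least $\delta\min_I\omega/(2N+2)$ at $i(\theta)$, and is zero at $i(-\theta)$. Therefore

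$$e(m,N)\ge\frac{(s_1-s_0)\min_I\omega}{16\,(1+s_1)\,(N+1)^2}. \qquad ∎$$

*Proof of the upper bound.* Rescale the current so that $I=[0,1]$. The sets $\mathcal Y(i)$ are uniformly bounded, so we may assume $q:=\lfloor N/3\rfloor\ge1$.

Put $\Psi_i(u)=\frac1m\sum_k(u-i_k)_+$. For $1\le j\le q$, take as knots the point $j/q$ and the $\lceil jm/q\rceil$-th smallest current. Let $\pi(i)$ list these $q$ currents and the values of $\Psi_i$ at the $2q$ knots. This map is continuous and has at most $N$ components.

Suppose $\pi(i)=\pi(i')$, and add the knot $0$. Two consecutive knots are at most $1/q$ apart, and at most $m/q$ currents of either state lie strictly between them. On such an interval, the convex functions $\Psi_i$ and $\Psi_{i'}$ lie at most $q^{-2}$ below their common chord. Hence

$$|\Psi_i-\Psi_{i'}|\le q^{-2}\quad\text{on }[0,1]. \tag{11}$$

Also, $\Psi_i(1)=\Psi_{i'}(1)$ means that $i$ and $i'$ have the same mean.

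Let $\iota(t;x,d)$ be the solution of (9) from $x$. For a signed measure $\lambda$ on $[0,T]$ of total variation at most one, put

$$\Theta(x)=\sup_d\int\iota(t;x,d)\,\lambda(\mathrm dt).$$

The support function of $\mathcal Y(i)$ at $\lambda$ is $\frac1m\sum_k\Theta(i_k)$. The variational equations give a uniform bound $K$ on $|\partial_x\iota|$ and $|\partial_x^2\iota|$. So $\Theta+Kx^2/2$ is convex and $2K$-Lipschitz on $[0,1]$. It follows that $\Theta''$ is a measure on $(0,1)$ of total variation at most $5K$, and that $\Theta(x)-\int(u-x)_+\Theta''(\mathrm du)$ is affine. By (11),

$$\Big|\frac1m\sum_k\Theta(i_k)-\frac1m\sum_k\Theta(i'_k)\Big|=\Big|\int(\Psi_i-\Psi_{i'})\,\Theta''(\mathrm du)\Big|\le\frac{5K}{q^2}.$$

By the Hahn–Banach theorem, the convex hulls of $\mathcal Y(i)$ and $\mathcal Y(i')$ are within distance $5K/q^2$.

It remains to compare $\mathcal Y(i)$ with its convex hull. Let $\bar Y=\sum_j\alpha_jY^j$ be a convex combination of elements of $\mathcal Y(i)$. Let each converter independently draw an index $j$ with probability $\alpha_j$, and use the duty cycle it has in $Y^j$. The resulting $Y\in\mathcal Y(i)$ has expectation $\bar Y$ and the same initial value. If $K'$ bounds the right side of (9), the variance of $\dot Y(t)$ is at most $K'^2/m$. Thus

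$$\mathbb E\sup_t|Y-\bar Y|\le\int_0^T\mathbb E\,|\dot Y-\dot{\bar Y}|\,\mathrm dt\le \frac{TK'}{\sqrt m},$$

and some outcome satisfies this bound. The same holds for $i'$. Altogether, $e(m,N)\le5Kq^{-2}+2TK'm^{-1/2}$. ∎

*Remark (Scope of the upper bound).* The $N$ variables above determine the deliverable currents approximately. We do not claim that they obey a closed differential equation.

## VI. Examples

Component values may differ from one converter to another unless stated otherwise. Each of the first three families satisfies Assumption 1 on the region indicated.

### A. Boost and buck-boost converters

Let $d$ be the fraction of the period during which the inductor feeds the bus. Then

$$L\frac{\mathrm di}{\mathrm dt}=E-d(v+\nu E),\qquad y=d\,i,$$

with $\nu=0$ for the boost and $\nu=1$ for the buck-boost. On $i>0$ we have $r=0$ and $b=i$. The ratio $\mathcal L_gb/b=-(v+\nu E)/(Li)$ depends on $i$. Theorem 1 gives $N^\star=m+1$.

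### B. Input-filtered buck and Ćuk converters

The model is

$$L_1\frac{\mathrm di_1}{\mathrm dt}=E-(1-\nu d)u,\qquad C_1\dot u=(1-\nu d)\,i_1-d\,i_2,\qquad L_2\frac{\mathrm di_2}{\mathrm dt}=d\,u-v,$$

with $y=i_2$. Here $\nu=0$ for a buck with an LC input filter and $\nu=1$ for the Ćuk converter. On $u>0$ we have $r=1$ and $b=u/L_2$. Moreover

$$\mathcal L_fu=i_1/C_1,\qquad \mathcal L_gu=-(\nu i_1+i_2)/C_1 .$$

So the converter is not buck-like, $\kappa=3$, and $N^\star=3m+1$. Adding input filters to the circuit of [1] thus raises the order from $2$ to the full state dimension.

### C. Buck converters with nonlinear inductors

For $\mathrm di/\mathrm dt=\gamma(i)(Ed-v)$, with $\gamma$ positive and analytic on an interval, we have $r=1$, $b=E\gamma$ and $\mathcal L_gb/b=E\gamma'$. If no $\gamma_k$ is affine, then $N^\star=m+1$.

If the converters are identical and $\gamma$ is affine, then (5) holds with $z=i$, and two variables suffice. The equivalent converter of [1] therefore survives for just one kind of nonlinear inductor in an identical bank: that whose current is, up to a constant, exponential in the flux.

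*Remark (Casimir functions).* Under duty-cycle constraints, Casimir functions are neither sufficient nor necessary for a reduction. A nonlinear inductor changes only the Hamiltonian. All the Casimir functions of [1] therefore persist, while $N^\star=m+1$ for non-affine $\gamma_k$.

Conversely, it is noted in [1] that series resistances $R^{\mathrm s}_k$ in linear inductors destroy the Casimir functions. Group the converters according to the value of $R^{\mathrm s}_k/L_k$. The total currents of the groups and $v$ obey a closed system with inputs in fixed intervals, so they form a reduction. They are also invariants, by Lemma 4(iii) with $w=\mathcal L_f^j$ and a Vandermonde argument. Hence $N^\star$ is one plus the number of groups. In particular it equals $2$ when all time constants agree.

## VII. Conclusion

For analytic averaged models with a common relative degree, bounded duty cycles and a stepping load, the achievable voltage trajectories reveal state variables of every converter that is not buck-like. Among identical converters with controllable linearization, an equivalent converter of bounded order exists exactly for the class (5). For several standard topologies no state can be removed at all. For the saturating inductors of Section V, the approximation error decays only quadratically in the number of variables.

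Three questions remain open. The first is the order of a bank that mixes relative degrees, such as buck and boost converters on one bus. The second is whether a single fixed resistor already yields the same classification. The third is the approximation rate for the other converters of Section VI.

## References

[1] J. Kreiss, J.-F. Trégouët, D. Eberard, R. Delpoux, J.-Y. Gauthier and X. Lin-Shi, "Hamiltonian point of view on parallel interconnection of buck converters," extended version, arXiv:1912.07703, 2019.

[2] J.-F. Trégouët and R. Delpoux, "Parallel interconnection of buck converters revisited," IFAC World Congress, 2017.

[3] J. Kreiss et al., "A new framework for dealing with input constraints on parallel interconnection of buck converters," 2019, hal-02341833.

[4] J. Kreiss et al., "Optimal control allocation for the parallel interconnection of buck converters," *Control Engineering Practice*, 2021.

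[5] M. Baranwal, S. M. Salapaka and M. V. Salapaka, "Robust decentralized voltage control of DC-DC converters with applications to power sharing and ripple sharing," arXiv:1604.03573, 2016.

[6] S. Vijayshankar et al., "Reduced-order aggregate dynamical model for wind farms," arXiv:1810.11601, 2018.

[7] R. Hermann and A. J. Krener, "Nonlinear controllability and observability," *IEEE Trans. Automatic Control*, vol. 22, 1977.

[8] A. J. van der Schaft, "Equivalence of dynamical systems by bisimulation," *IEEE Trans. Automatic Control*, vol. 49, 2004.

[9] M. P. Evans, S. H. Tindemans and D. Angeli, "A graphical measure of aggregate flexibility for energy-constrained distributed resources," arXiv:1805.09315, 2018.

[10] B. O. Koopman, "On distributions admitting a sufficient statistic," *Trans. Amer. Math. Soc.*, vol. 39, 1936.

[11] M. Fliess and I. Kupka, "A finiteness criterion for nonlinear input-output differential systems," *SIAM J. Control and Optimization*, vol. 21, 1983.

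[12] G. Escobar, A. J. van der Schaft and R. Ortega, "A Hamiltonian viewpoint in the modeling of switching power converters," *Automatica*, vol. 35, 1999.

[13] R. A. DeVore, R. Howard and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Mathematica*, vol. 63, 1989.

[14] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.
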